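\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand\cA{{\mathcal A}}
\newcommand\cC{{\mathcal C}}
\newcommand\cJ{{\mathcal J}}
\newcommand\cR{{\mathcal R}}
\newcommand\cX{{\mathcal X}}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\bA{{\mathbf A}}
\newcommand\bB{{\mathbf B}}
\newcommand\bM{{\mathbf M}}
\newcommand\bP{{\mathbf P}}
\newcommand\bX{{\mathbf X}}
\newcommand\Id{{\mathbf I}}
\newcommand\mx{{\mathbf x}}
\newcommand\vf{{\mathsf f}}
\newcommand\vu{{\mathsf u}}
\newcommand\vv{{\mathsf v}}
\newcommand\vw{{\mathsf w}}
\newcommand\dth{\delta\theta}
\newcommand\dA{\delta\bA}
\newcommand\dx{\,\mathrm d\mx}
\newcommand\Sym{\mathrm{Sym}_d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
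\newtheorem{remark}[theorem]{Remark}

\title{Risk-averse optimal design:\\ stationarity through hidden convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stationarity theorem of Alphonse, Kun\v{s}tek
and Vrdoljak for risk-averse optimal design with two conducting materials.
The set of relaxed designs is not convex, but we show that a fractional
linear substitution in the volume fraction makes it convex. The theorem then
follows by computing one difference quotient and taking one subgradient of a
convex function. Neither continuous differentiability of the objective nor
the calculus of generalized gradients is needed. We also give brief proofs of
the existence theorem and of the pointwise optimality conditions. An example
shows that in two dimensions the Sobolev exponent in the original hypotheses
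has to be taken finite.
\end{abstract}

\section{Introduction}

The problem of arranging two conductors optimally usually has no classical
solution, and it is relaxed by admitting composites. For deterministic loads
the relaxed problem and its optimality conditions are well understood
\cite{MT,A}, and averaged costs under random loads are treated in \cite{V18}.
Alphonse, Kun\v{s}tek and Vrdoljak \cite{AKV} recently allowed a general
convex risk measure, in the spirit of Kouri and Surowiec \cite{KS}. Their
main result \cite[Theorem 3.6]{AKV} states that a single subgradient of the
risk measure makes an optimal design stationary in all tangent directions at
once. Our purpose is to give a simpler proof of it.

We first describe the problem. Let $\Omega\subset\R^d$ be open and bounded,
let $0<\alpha<\beta$, and let $(S,\mathcal F,\mathbb P)$ be a probability
space. Fix $p\in(1,\infty)$ and loads
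$f_1,\dots,f_m\in L^p(S;H^{-1}(\Omega))$. Write $\Sym$ for the symmetric
$d\times d$ matrices and $K(\vartheta)\subset\Sym$ for the effective
conductivities of mixtures with proportion $\vartheta$ of the material
$\alpha$, see \eqref{K}. The relaxed designs form the set
\[
\cA=\{(\theta,\bA)\in L^\infty(\Omega;[0,1])\times L^\infty(\Omega;\Sym):
\bA\in K(\theta)\text{ a.e.}\}.
\]
The state $\vu=(u_1,\dots,u_m)$ of a design solves, almost surely (a.s.),
\begin{equation}\label{state}
-\dv(\bA\nabla u_i)=f_i(s),\qquad u_i(s)\in H^1_0(\Omega),
\end{equation}
and its random cost is
\[
\cJ(\theta,\bA)(s)=\int_\Omega\bigl(\theta\,g_\alpha(s,\mx,\vu)
+(1-\theta)\,g_\beta(s,\mx,\vu)\bigr)\dx .
\]
Given a risk measure $\cR$ and a regularizer $\varrho$, the problem is
\begin{equation}\label{P}
\min_{(\theta,\bA)\in\cA}\ \cR[\cJ(\theta,\bA)]+\varrho(\theta).\tag{P}
\end{equation}

The multiplier rules of \cite{KS,AGHS,SS} concern convex sets of controls,
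whereas $\cA$ is not convex \cite[Example 2.1]{V16}. The proof in \cite{AKV}
therefore quotes the deterministic G\^ateaux derivative of $\cJ$, shows that
$\cJ$ is of class $C^1$ by proving convergence of the adjoint states in
Bochner spaces, and then applies Clarke's Fermat, sum and chain rules.

Our proof rests on the observation that $\cA$ is convex in the variables
$(\tau(\theta),\bA)$, where
\begin{equation}\label{tau}
\tau(\vartheta)=\frac1{\alpha+(d-1)\beta+(\beta-\alpha)\vartheta}.
\end{equation}
This can be read off from the inequalities defining $K(\vartheta)$. It
implies that the tangent cone to $\cA$ is convex. It is then enough to
differentiate $\cJ$ at the optimum alone, and the multiplier is an ordinary
subgradient. We also reprove the other two theorems of \cite{AKV}, on
existence (Theorem 2.5 there) and on pointwise conditions (Theorem 3.7
there). No result of \cite{AKV} is used.

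We have not found this convexity statement in the literature. Earlier ways
around the nonconvexity include enlarging $\cA$ by dropping the trace bounds
\cite{V16,GIV}, constructing admissible directions by homogenization
\cite{CCM}, and following a smooth path of optimal composites
\cite[Theorem 3.2.14]{A}, as is also done in \cite{AKV}. Up to an affine map,
$\tau$ is the upper Hashin--Shtrikman bound, and such bounds are familiar as
interpolation laws in topology optimization \cite{BS}. The remaining tools
are classical: the adjoint computation goes back to \cite{MT}, and obtaining
a multiplier from a value function is the perturbation method of convex
duality \cite[Chapter III]{ET}.

\begin{remark}\label{rem:plane}
Our hypotheses cover those of \cite{AKV}, apart from one necessary
correction. The proof of \cite[Lemma 3.3]{AKV} uses the embedding
$H^1_0(\Omega)\subset L^{q_*}(\Omega)$, where $q_*$ is the Sobolev exponent.
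For $d=2$ this requires a finite exponent in \cite[Assumption 3.1]{AKV} in
place of the printed value $q_*=\infty$, and we allow any finite one.
Section~\ref{sec:example} shows that the stationarity theorem is false for
$d=2$ with the value $\infty$.
\end{remark}

Section~\ref{sec:existence} collects the basic assumptions and proves
existence. Section~\ref{sec:optimality} contains the convexity lemma and the
optimality conditions. The planar example, on which none of the proofs
depend, is in Section~\ref{sec:example}.

\section{\texorpdfstring{$H$}{H}-convergence and existence of optimal designs}
\label{sec:existence}

Let $\lambda_\vartheta^-=(\vartheta/\alpha+(1-\vartheta)/\beta)^{-1}$ and
$\lambda_\vartheta^+=\vartheta\alpha+(1-\vartheta)\beta$. We have
$K(0)=\{\beta\Id\}$ and $K(1)=\{\alpha\Id\}$. For $0<\vartheta<1$, the set
$K(\vartheta)$ consists of all $\bB\in\Sym$ such that
\begin{equation}\label{K}
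\begin{gathered}
\lambda_\vartheta^-\Id\le\bB\le\lambda_\vartheta^+\Id,\\
\tr(\bB-\alpha\Id)^{-1}\le\frac1{\lambda_\vartheta^--\alpha}
 +\frac{d-1}{\lambda_\vartheta^+-\alpha},\\
\tr(\beta\Id-\bB)^{-1}\le\frac1{\beta-\lambda_\vartheta^-}
 +\frac{d-1}{\beta-\lambda_\vartheta^+},
\end{gathered}
\end{equation}
see \cite{MT,LC} or \cite[Theorem 2.2.13]{A}. For existence, and nowhere
else, we need the classical compactness of $\cA$ under weak-$*$ and
$H$-convergence \cite{MT,A}, which \cite{AKV} also takes as known:
\begin{itemize}
\item[(H)] Every sequence in $\cA$ has a subsequence $(\theta_n,\bA_n)$ and a
limit $(\theta,\bA)\in\cA$ such that $\theta_n\to\theta$ weakly-$*$ in
$L^\infty(\Omega)$ and, for every load in $H^{-1}(\Omega)$, the solutions of
the Dirichlet problems with coefficients $\bA_n$ converge weakly in
$H^1_0(\Omega)$ to the solution with coefficient $\bA$.
\end{itemize}

We use the norm $\|\nabla\cdot\|_{L^2}$ on $H^1_0$ and write $\|\vf(s)\|$ for
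the $H^{-1}$ norm of $(f_1(s),\dots,f_m(s))$. By the Lax--Milgram lemma every
design has a unique state, and
\begin{equation}\label{apriori}
\|\vu(s)\|_{H^1_0}\le\alpha^{-1}\|\vf(s)\|\quad\text{a.s.}
\end{equation}
The state is a bounded linear image of the load, so it is strongly measurable
in $s$, and we choose it jointly measurable in $(s,\mx)$. Constants $C$ do
not depend on $s$ or on the index of a sequence. Put $q_*=2d/(d-2)$ for $d>2$
and $q_*=\infty$ for $d\le2$. Primes on exponents denote H\"older conjugates,
and degenerate quotients of exponents are understood as limits.

\begin{assumption}\label{ass:g}
For $\gamma=\alpha,\beta$, the function $g_\gamma$ is Carath\'eodory and
\[
|g_\gamma(s,\mx,\vu)|\le\varphi(s,\mx)+\psi(s,\mx)|\vu|^{q_1},
\]
where $1\le q_1\le\min\{p,q_*\}$, $\varphi\in L^1(S\times\Omega)$ and
$\psi\in L^{q_2}(S;L^{q_3}(\Omega))$, with $q_2=p/(p-q_1)$ and
$q_3>q_*/(q_*-q_1)$.
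\end{assumption}

\begin{assumption}\label{ass:R}
The map $\cR\colon L^1(S)\to\R$ is convex and lower semicontinuous, and
$\varrho\colon L^\infty(\Omega;[0,1])\to\R$ is weak-$*$ lower semicontinuous.
\end{assumption}

Recall the standard continuity property of superposition operators.
\begin{itemize}
\item[(N)] Let $k(\mx,\vv)$ be Carath\'eodory with
$|k|\le a(\mx)+b(\mx)|\vv|^e$, where $e\ge0$, $a\in L^r$, $b\in L^\ell$,
$1\le r<\infty$ and $1/\ell+e/q=1/r$. Then $\vv\mapsto k(\cdot,\vv)$ is
continuous from $L^q$ to $L^r$, and
$\|k(\cdot,\vv)\|_{L^r}\le\|a\|_{L^r}+\|b\|_{L^\ell}\|\vv\|_{L^q}^e$.
\end{itemize}
The bound is H\"older's inequality. Continuity follows by dominated
convergence, since a convergent sequence in $L^q$ has a dominated, a.e.\
convergent subsequence.

The condition on $q_3$ says that $q:=q_1q_3'<q_*$. Applying (N) for fixed
$s$, we see that $\vv\mapsto g_\gamma(\vv):=g_\gamma(s,\cdot,\vv)$ is a.s.\
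continuous from $L^q$ to $L^1$. By \eqref{apriori}, every state satisfies
\begin{equation}\label{N0}
\|g_\gamma(\vu)\|_{L^1(\Omega)}\le N(s):=\|\varphi(s)\|_{L^1}
+C\|\psi(s)\|_{L^{q_3}}\|\vf(s)\|^{q_1},
\end{equation}
and $N\in L^1(S)$ because $1/q_2+q_1/p=1$. In particular $|\cJ|\le2N$ on
$\cA$.

\begin{theorem}
Under Assumptions \ref{ass:g} and \ref{ass:R}, problem \eqref{P} has a
solution.
\end{theorem}

\begin{proof}
Apply (H) to a minimizing sequence. For almost every $s$, the states
$\vu^n(s)$ converge to $\vu(s)$ in $L^q$ by Rellich's theorem, so
$g_\gamma(\vu^n)\to g_\gamma(\vu)$ in $L^1(\Omega)$. Since
$\theta_n\to\theta$ weakly-$*$, we get
$\cJ(\theta_n,\bA_n)\to\cJ(\theta,\bA)$ a.s., and hence in $L^1(S)$ by
\eqref{N0}. By lower semicontinuity of $\cR$ and $\varrho$, the limit
$(\theta,\bA)$ is a minimizer.
\end{proof}

\section{Necessary conditions of optimality}\label{sec:optimality}

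Let $z^*=(\theta^*,\bA^*)$ solve \eqref{P}, with state $\vu^*$, and let
$\cX=L^\infty(\Omega)\times L^\infty(\Omega;\Sym)$. The Bouligand tangent
cone $T=T_\cA(z^*)$ is the closed cone of all $v=(\dth,\dA)\in\cX$ for which
there are
\begin{equation}\label{tangent}
z_n=(\theta_n,\bA_n)\in\cA,\quad t_n\downarrow0
\quad\text{with}\quad\frac{z_n-z^*}{t_n}\to v\text{ in }\cX .
\end{equation}
We impose two differentiability assumptions.

\begin{assumption}\label{ass:dg}
Let $\bar q=q_*$ if $d\ne2$, and let $\bar q\in(q_1,\infty)$ if $d=2$. The
derivatives $\partial g_\gamma/\partial u_i$ are Carath\'eodory and
\[
\Bigl|\frac{\partial g_\gamma}{\partial u_i}(s,\mx,\vu)\Bigr|
\le\widetilde\varphi(s,\mx)+\widetilde\psi(s,\mx)|\vu|^{q_1-1},
\]
where $\widetilde\varphi\in L^{p'}(S;L^{\bar q'}(\Omega))$ and
$\widetilde\psi\in L^{q_2}(S;L^{\bar q/(\bar q-q_1)}(\Omega))$.
\end{assumption}

\begin{assumption}\label{ass:rho}
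There is a continuous convex function
$\varrho'(\theta^*)\colon L^\infty(\Omega)\to\R$ such that \eqref{tangent}
implies
$(\varrho(\theta_n)-\varrho(\theta^*))/t_n\to\varrho'(\theta^*)(\dth)$.
\end{assumption}

In \cite[Assumption 3.4]{AKV}, $\varrho$ is Hadamard directionally
differentiable, locally Lipschitz and Clarke regular at $\theta^*$. This
implies Assumption~\ref{ass:rho}. The first property gives the limit, and the
other two identify $\varrho'(\theta^*)$ with the generalized directional
derivative, which is sublinear and Lipschitz \cite[Proposition 2.1.1]{Clarke}.

We have $H^1_0\subset L^{\bar q}$ and $L^{\bar q'}\subset H^{-1}$. By (N),
the map $\vv\mapsto\nabla_\vu g_\gamma(\vv)$ is a.s.\ continuous from $H^1_0$
to $L^{\bar q'}$. Since $1/q_2+(q_1-1)/p=1/p'$, we obtain as in \eqref{N0} a
function $\widetilde N\in L^{p'}(S)$ such that
\begin{equation}\label{N1}
\|\nabla_\vu g_\gamma(\vv)\|_{L^{\bar q'}}\le\widetilde N(s)
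\quad\text{whenever }\|\vv\|_{H^1_0}\le\alpha^{-1}\|\vf(s)\|.
\end{equation}
With $g^*=\theta^*g_\alpha+(1-\theta^*)g_\beta$, the adjoint equations
\begin{equation}\label{adjoint}
-\dv(\bA^*\nabla p_i^*)=\frac{\partial g^*}{\partial u_i}(\vu^*),
\qquad i=1,\dots,m,
\end{equation}
therefore have unique solutions $p_i^*\in L^{p'}(S;H^1_0(\Omega))$, and
\[
\Lambda(\dth,\dA)=\int_\Omega\Bigl(\dth\,[g_\alpha(\vu^*)-g_\beta(\vu^*)]
-\sum_{i=1}^m\dA\nabla u_i^*\cdot\nabla p_i^*\Bigr)\dx
\]
defines a linear map $\Lambda\colon\cX\to L^1(S)$.

\begin{lemma}\label{lem:derivative}
Let Assumptions \ref{ass:g} and \ref{ass:dg} hold. Then \eqref{tangent}
implies that $Z_n:=(\cJ(z_n)-\cJ(z^*))/t_n\to\Lambda v$ in $L^1(S)$.
\end{lemma}

\begin{proof}
Write $z_n=z^*+t_n(\dth_n,\dA_n)$, denote its state by
$\vu^n=\vu^*+t_n\vw^n$, and fix $s$ outside a null set. Subtracting the state
equations gives
\[
-\dv(\bA^*\nabla w_i^n)=\dv(\dA_n\nabla u_i^n).
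\]
By \eqref{apriori}, $\|\vw^n\|_{H^1_0}\le C\|\vf(s)\|$, so $\vu^n\to\vu^*$ in
$H^1_0$. The same equation now shows that $\vw^n\to\vw$ in $H^1_0$, where
$-\dv(\bA^*\nabla w_i)=\dv(\dA\nabla u_i^*)$. By the fundamental theorem of
calculus,
\[
Z_n=\int_\Omega\dth_n[g_\alpha(\vu^n)-g_\beta(\vu^n)]\dx
+\int_0^1\!\!\int_\Omega\nabla_\vu g^*(\vu^*+rt_n\vw^n)\cdot\vw^n\dx\,\mathrm dr .
\]
The first term tends to the first term of $\Lambda v$. The argument of
$\nabla_\vu g^*$ is a convex combination of $\vu^*$ and $\vu^n$, so
\eqref{N1} applies to it. Hence the second term tends to
\begin{align*}
\int_\Omega\nabla_\vu g^*(\vu^*)\cdot\vw\dx
&=\sum_i\int_\Omega\bA^*\nabla p_i^*\cdot\nabla w_i\dx\\
&=-\sum_i\int_\Omega\dA\nabla u_i^*\cdot\nabla p_i^*\dx ,
\end{align*}
where we tested \eqref{adjoint} with $w_i$ and the equation for $w_i$ with
$p_i^*$. Thus $Z_n\to\Lambda v$ a.s. By \eqref{N0} and \eqref{N1},
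$|Z_n|\le C(N+\widetilde N\|\vf\|)\in L^1(S)$, and dominated convergence
finishes the proof.
\end{proof}

We now turn to the geometry of $\cA$. The function $\tau$ from \eqref{tau} is
a diffeomorphism of $[0,1]$ onto an interval.

\begin{lemma}\label{lem:convex}
The set $\cC=\{(\tau(\vartheta),\bB):0\le\vartheta\le1,\
\bB\in K(\vartheta)\}$ is convex.
\end{lemma}

\begin{proof}
For positive semidefinite $\bP$ let $\omega(\bP)=1/\tr\bP^{-1}$, with
$\omega(\bP)=0$ if $\bP$ is singular. It is well known that $\omega$ is
concave, being a minimum of linear functions:
\[
\omega(\bP)=\min\{\tr(\bX\bP\bX):\bX\in\Sym,\ \tr\bX=1\}.
\]
Indeed, for invertible $\bP$ the Cauchy--Schwarz inequality gives
$1\le\tr\bP^{-1}\tr(\bX\bP\bX)$, with equality when $\bX$ is a multiple of
$\bP^{-1}$. For singular $\bP$, take the orthogonal projection onto a line in
$\ker\bP$.

Put $\mu=\alpha+(\beta-\alpha)\vartheta$, so that
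\[
\lambda_\vartheta^-=\frac{\alpha\beta}\mu,\qquad
\lambda_\vartheta^+=\alpha+\beta-\mu,\qquad
\tau=\frac1{\mu+(d-1)\beta}.
\]
The right-hand sides of the trace bounds in \eqref{K} become
$\frac{\mu+(d-1)\alpha}{\alpha(\beta-\mu)}$ and
$\frac{\mu+(d-1)\beta}{\beta(\mu-\alpha)}$. Taking reciprocals, we find that
a symmetric matrix with $\alpha\Id\le\bB\le\beta\Id$ lies in $K(\vartheta)$
if and only if
\begin{align*}
\bB&\ge\frac{\alpha\beta}{\mu}\,\Id,&
\omega(\bB-\alpha\Id)&\ge
 \frac{\alpha(\beta+(d-1)\alpha)}{\mu+(d-1)\alpha}-\alpha,\\
(\alpha+\beta)\Id-\bB&\ge\mu\,\Id,&
\omega(\beta\Id-\bB)&\ge\beta-\beta(\alpha+(d-1)\beta)\,\tau .
\end{align*}
This includes $\vartheta=0,1$, where the left column forces
$\bB=\beta\Id,\alpha\Id$ and the right column holds with equality.

All four left-hand sides are concave in $\bB$, so it suffices to see that the
right-hand sides are convex in $\tau$. This is clear in the second row, as
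$\mu=1/\tau-(d-1)\beta$. For the first row, let $a=0$ or $a=(d-1)\alpha$, and
put $b=(d-1)\beta-a\ge0$. Then $1-b\tau=\tau(\mu+a)>0$, and
$1/(\mu+a)=\tau/(1-b\tau)$ has second derivative $2b/(1-b\tau)^3\ge0$.
\end{proof}

We normalize the new coordinates at $z^*$ by setting
\[
\Psi(\theta,\bA)
=\Bigl(\frac{\tau(\theta)-\tau(\theta^*)}{\tau'(\theta^*)},\,\bA-\bA^*\Bigr)
=\Bigl(\frac{\tau(\theta)}{\tau(\theta^*)}(\theta-\theta^*),\,\bA-\bA^*\Bigr).
\]

\begin{lemma}\label{lem:cone}
The cone $T$ is convex and contains $\Psi(\cA)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:convex} and the first formula for $\Psi$, the set
$\Psi(\cA)$ is convex, and it contains $0$. Let $z_n\in\cA$ and
$t_n\downarrow0$. If one of the sequences $(z_n-z^*)/t_n$ and
$\Psi(z_n)/t_n$ converges, then $\theta_n\to\theta^*$ uniformly, so by the
second formula both converge to the same limit. Thus $T$ is also the tangent
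cone at $0$ to the convex set $\Psi(\cA)$, that is, the closure of the convex
cone $\bigcup_{t>0}t\,\Psi(\cA)$.
\end{proof}

We can now prove the main result, which is \cite[Theorem 3.6]{AKV}. We need
two basic facts about a finite convex function on a Banach space
\cite[Chapter I]{ET}. If it is lower semicontinuous, then it is continuous.
If it is bounded above near a point, then it has a subgradient there.

\begin{theorem}\label{thm:main}
Let $(\theta^*,\bA^*)$ solve \eqref{P}, and let Assumptions \ref{ass:g},
\ref{ass:R}, \ref{ass:dg} and \ref{ass:rho} hold. Then there is
$\pi^*\in\partial\cR(\cJ(\theta^*,\bA^*))\subset L^\infty(S)$ such that every
$(\dth,\dA)\in T_\cA(\theta^*,\bA^*)$ satisfies
\begin{equation}\label{stat}
\begin{aligned}
0\le\varrho'(\theta^*)(\dth)
&+\int_S\int_\Omega\pi^*\,\dth\,[g_\alpha(\vu^*)-g_\beta(\vu^*)]
 \dx\,\mathrm d\mathbb P\\
&-\int_S\int_\Omega\pi^*\sum_{i=1}^m\dA\nabla u_i^*\cdot\nabla p_i^*
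 \dx\,\mathrm d\mathbb P .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Put $Y=\cJ(z^*)$. For $v=(\dth,\dA)\in T$, choose $z_n$ and $t_n\le1$ as in
\eqref{tangent}. Optimality of $z^*$ and convexity of $\cR$ give
\[
-\frac{\varrho(\theta_n)-\varrho(\theta^*)}{t_n}
\le\frac{\cR[Y+t_nZ_n]-\cR[Y]}{t_n}\le\cR[Y+Z_n]-\cR[Y].
\]
By Lemma~\ref{lem:derivative} and continuity of $\cR$, it follows that
\begin{equation}\label{primal}
\cR[Y+\Lambda v]+\varrho'(\theta^*)(\dth)\ge\cR[Y]\qquad\text{for all }v\in T.
\end{equation}
Since $T$ is convex, so is the function
\[
\Phi(Z)=\inf_{v\in T}\bigl\{\cR[Y+Z+\Lambda v]+\varrho'(\theta^*)(\dth)\bigr\},
\qquad Z\in L^1(S).
\]
The choice $v=0$ gives $\Phi(Z)\le\cR[Y+Z]$, and then \eqref{primal} gives
$\Phi(0)=\cR[Y]$. By convexity, $\Phi(Z)\ge2\Phi(0)-\cR[Y-Z]$. Thus $\Phi$ is
finite and bounded above near $0$, so it has a subgradient
$\pi^*\in L^\infty(S)$ at $0$. This means that
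\[
\cR[Y+Z+\Lambda v]+\varrho'(\theta^*)(\dth)\ge\cR[Y]+\E[\pi^*Z]
\]
for all $Z\in L^1(S)$ and $v\in T$. Taking $v=0$ yields
$\pi^*\in\partial\cR(Y)$. Taking $Z=-\Lambda v$ yields \eqref{stat}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:cone} also settles a point left open in \cite{AKV}. Clarke's
Fermat rule involves the polar of his own tangent cone, but it is applied
there with the polar of the possibly larger cone $T$. For a general
nonconvex set this step fails. For instance, the origin minimizes
$\max\{y_1,y_2\}$ on the union of the rays through $(1,-2)$ and $(-2,1)$, yet
no subgradient $(c,1-c)$ is nonnegative on both rays. Some information on the
geometry of $\cA$ is therefore needed.
\end{remark}

The tangent vectors $\Psi(\theta,\bA)$ are explicit, so pointwise conditions
follow by localization. Let $\varrho(\theta)=\int_\Omega h(\theta)\dx$ with
$h\in C^1([0,1])$. Then Assumption~\ref{ass:rho} holds with
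$\varrho'(\theta^*)(\dth)=\int_\Omega h'(\theta^*)\dth\dx$. With $\pi^*$ from
Theorem~\ref{thm:main}, define the integrable functions
\begin{align*}
G&=\E\bigl[\pi^*(g_\alpha(\vu^*)-g_\beta(\vu^*))\bigr]+h'(\theta^*),\\
\bM^*&=\operatorname{Sym}\E\Bigl[\pi^*\sum_{i=1}^m
\nabla u_i^*\otimes\nabla p_i^*\Bigr]
\end{align*}
on $\Omega$, where $\operatorname{Sym}$ denotes the symmetric part. Finally,
put
\[
F(\vartheta,\bM)=\max_{\bB\in K(\vartheta)}\bB:\bM,\qquad
Q=G-\frac{\partial F}{\partial\vartheta}(\theta^*,\bM^*).
\]
The function $F(\cdot,\bM)$ is differentiable on $[0,1]$
\cite[Theorem 3.2.14]{A}. We use this only to give a meaning to $Q$. The next
result contains \cite[Theorem 3.7]{AKV}.

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, with $\varrho$ as above, at almost
every point of $\Omega$ we have $\bA^*:\bM^*=F(\theta^*,\bM^*)$ and
\[
Q>0\ \Longrightarrow\ \theta^*=0,\qquad Q<0\ \Longrightarrow\ \theta^*=1 .
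\]
\end{theorem}

\begin{proof}
Fix $\vartheta\in[0,1]$ and $\bB\in K(\vartheta)$. Let $z\in\cA$ equal
$(\vartheta,\bB)$ on an arbitrary measurable set and $z^*$ elsewhere.
Inserting $\Psi(z)\in T$ in \eqref{stat} and using Fubini's theorem, we
obtain
\[
(\bB-\bA^*):\bM^*\le G\,\frac{\tau(\vartheta)}{\tau(\theta^*)}
(\vartheta-\theta^*)\quad\text{a.e.\ in }\Omega .
\]
A countable dense set of pairs $(\vartheta,\bB)$ and continuity show that one
null set serves for all pairs. Outside it, we maximize over $\bB$:
\[
F(\vartheta,\bM^*)-\bA^*:\bM^*\le G\,\frac{\tau(\vartheta)}{\tau(\theta^*)}
(\vartheta-\theta^*)\quad\text{for all }\vartheta\in[0,1].
\]
As $\bA^*\in K(\theta^*)$, the choice $\vartheta=\theta^*$ gives
$\bA^*:\bM^*=F(\theta^*,\bM^*)$. Now divide by $\vartheta-\theta^*$. If
$\theta^*<1$, letting $\vartheta\downarrow\theta^*$ gives $Q\ge0$. If
$\theta^*>0$, letting $\vartheta\uparrow\theta^*$ gives $Q\le0$.
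\end{proof}

\section{An example in the planar case}\label{sec:example}

We justify Remark~\ref{rem:plane} by showing that \eqref{stat} can fail for
$d=2$ and $\bar q=\infty$, even when the adjoint state exists.

Let $\Omega$ be the unit disc, $m=1$, $S=(0,1)$ with Lebesgue measure, and
$\cR=\E$. Let $D_s$ be the disc of radius $r_s=e^{-2\pi/s^2}$ about the
origin, and put $\varphi_s=\chi_{D_s}/|D_s|$. The function
$\min\{1,\log|\mx|/\log r_s\}$ equals $1$ on $D_s$ and has $H^1_0$ norm $s$,
so $\|\varphi_s\|_{H^{-1}}\ge1/s$. Take
$f(s)=\varphi_s/\|\varphi_s\|_{H^{-1}}$, let $u^*$ be the state of
$z^*=(0,\beta\Id)$, and set
\[
g_\alpha=g_\beta=\varphi_s(\mx)\,\eta\bigl(u-u^*(s,\mx)\bigr),\qquad
\eta(y)=\frac{y^2}{1+y^2}.
\]
Both $g_\gamma$ and $\partial g_\gamma/\partial u$ are bounded in modulus by
$\varphi_s$, which has unit $L^1$ norm. Thus Assumptions~\ref{ass:g}
and~\ref{ass:dg} hold with $\bar q=\infty$. At $z^*$ the cost and the adjoint
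state vanish, and $\Lambda=0$.

Let $(\theta,\bA)\in\cA$ have state $u^*+w$, and let $t$ be the essential
infimum of $\theta$. Since $\bA\le\lambda_t^+\Id$, Dirichlet's principle
gives
\[
\langle f,w\rangle\ge\frac1{\lambda_t^+}-\frac1\beta\ge ct,\qquad
c=\frac{\beta-\alpha}{\beta^2}.
\]
The mean $\bar w$ of $w$ over $D_s$ is therefore at least $ct/s$. By
\eqref{apriori} and the Poincar\'e inequality, which is scale invariant in
the plane, $\int_\Omega\varphi_s|w-\bar w|\dx\le C$, with $C$ depending only
on $\alpha$. Put $\varepsilon=\min\{1,c/(2C+1)\}$. For $s<\varepsilon t$,
Chebyshev's inequality shows that $w\ge1$ on at least half of $D_s$, so
$\cJ(\theta,\bA)(s)\ge1/4$. Hence $\E[\cJ(\theta,\bA)]\ge\varepsilon t/4$.

Choose $\varrho(\theta)=\frac\varepsilon4\|1-\theta\|_{L^\infty}
=\frac\varepsilon4(1-t)$. It is convex, Lipschitz and weak-$*$ lower
semicontinuous, so it meets all the requirements of \cite{AKV}. The objective
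of \eqref{P} is at least $\varepsilon/4$, with equality at $z^*$, so $z^*$ is
optimal. However, the constant designs
$(t,\operatorname{diag}(\lambda_t^-,\lambda_t^+))$ with $t\downarrow0$ give a
tangent vector with $\dth=1$, for which \eqref{stat} reads
$0\le-\varepsilon/4$.

\section{Conclusion}

For two isotropic conductors, the nonconvexity of the set of relaxed designs
disappears when the volume fraction is replaced by \eqref{tau}. The
stationarity conditions of \cite{AKV} then reduce to elementary convex
analysis. Lemma~\ref{lem:convex} involves neither the cost nor the
randomness, so it applies to deterministic problems as well. Its proof relies
on the explicit bounds \eqref{K}, and we do not know whether a similar
substitution exists for other classes of composites.

\begin{thebibliography}{99}

\bibitem{A} G.~Allaire. \emph{Shape Optimization by the Homogenization
Method}. Springer, New York, 2002.

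\bibitem{AGHS} A.~Alphonse, C.~Geiersbach, M.~Hinterm\"uller, and
T.~M. Surowiec. Risk-averse optimal control of random elliptic variational
inequalities. arXiv:2210.03425.

\bibitem{AKV} A.~Alphonse, P.~Kun\v{s}tek, and M.~Vrdoljak. Optimal design
with uncertainties: a risk-averse approach. arXiv:2602.19869, February 2026.

\bibitem{BS} M.~P. Bends{\o}e and O.~Sigmund. Material interpolation schemes
in topology optimization. \emph{Arch. Appl. Mech.}, 69:635--654, 1999.

\bibitem{CCM} J.~Casado-D\'iaz, J.~Couce-Calvo, and J.~D. Mart\'in-G\'omez.
Optimality conditions for nonconvex multistate control problems in the
coefficients. \emph{SIAM J. Control Optim.}, 43:216--239, 2004.

\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}.
SIAM, Philadelphia, 1990.

\bibitem{ET} I.~Ekeland and R.~Temam. \emph{Convex Analysis and Variational
Problems}. North-Holland, Amsterdam, 1976.

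\bibitem{GIV} M.~Grbac, I.~Ivec, and M.~Vrdoljak. Classical optimal designs
for stationary diffusion with multiple phases. arXiv:2601.13149, 2026.

\bibitem{KS} D.~P. Kouri and T.~M. Surowiec. Existence and optimality
conditions for risk-averse PDE-constrained optimization. \emph{SIAM/ASA J.
Uncertain. Quantif.}, 6:787--815, 2018. Corrigendum, ibid., 10, 2022.

\bibitem{LC} K.~A. Lurie and A.~V. Cherkaev. Exact estimates of conductivity
of composites formed by two isotropically conducting media taken in
prescribed proportion. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 99:71--87,
1984.

\bibitem{MT} F.~Murat and L.~Tartar. Calculus of variations and
homogenization. In \emph{Topics in the Mathematical Modelling of Composite
Materials}, pages 139--173. Birkh\"auser, Boston, 1997.

\bibitem{SS} A.~Scagliotti and T.~M. Surowiec. Risk-averse ensemble control
for control-affine systems. arXiv:2605.02791, 2026.

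\bibitem{V16} M.~Vrdoljak. Classical optimal design in two-phase conductivity
problems. \emph{SIAM J. Control Optim.}, 54:2020--2035, 2016.

\bibitem{V18} M.~Vrdoljak. Multiple state optimal design problems with random
perturbation. \emph{Electron. J. Differential Equations}, 2018(59):1--10,
2018.

\end{thebibliography}
\end{document}
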